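# A Short Proof of the Generalization Bound for Coregularized Multiple Kernel Learning

Claude

*Autonomous unpublished manuscript*

Coregularized multiple kernel learning selects a kernel and a predictor in each of two views while penalizing disagreement on unlabeled data. Wu and Hu bounded its generalization error by Rademacher chaos complexities, less a term contributed by the unlabeled data. Earlier derivations of this term either solve a singular quadratic program or construct a new reproducing kernel Hilbert space. In this paper, we obtain it from one application of the Cauchy–Schwarz inequality. The complete proof takes about a page, quotes only McDiarmid's inequality, and gives a smaller confidence term. The published statement has a normalization error: the subtracted term is printed with coefficient $1/\sqrt m$, where $m$ is the number of labels, whereas the published calculation gives $1/m$. We prove the theorem with $1/m$ and show that it is false with any larger coefficient when $m\ge12$.

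## 1. Introduction

In multiple kernel learning, the data determine the kernel as well as the predictor. Ying and Campbell [1] measured the cost of this freedom by the Rademacher chaos complexity of the kernel class. In coregularization, two predictors are encouraged to agree on unlabeled points. Rosenberg and Bartlett [2] calculated how much this lowers the Rademacher complexity for two fixed kernels, and Sindhwani and Rosenberg [3] simplified their derivation. Wu and Hu [4, Theorem 1] combined the two effects in a single generalization bound.

In this paper, we give a simpler proof of that bound. The arguments in [2–4] describe the coregularized class exactly, although only an upper estimate is needed. We add and subtract an arbitrary linear combination of the disagreements, apply the Cauchy–Schwarz inequality, and choose the coefficients afterwards. Since every choice gives a valid bound, there is no optimality or reproducing property to verify. The probabilistic part needs one elementary identity and one use of concentration.

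Theorem 1 of [4] is false as printed, because of the coefficient mentioned above. We prove it under the original hypotheses with the coefficient that its own calculation yields, and a counterexample shows that this coefficient cannot be increased.

Section 2 fixes the notation, and Section 3 reviews the earlier proofs. The results are stated in Section 4 and proved in Section 5. Section 6 compares the arguments, and Section 7 concludes.

## 2. Notations and Definitions

We work in the setting of [4].

- (i) $P$ is a distribution on $\mathcal X\times\mathcal Y$. The labeled sample $S=(z_1,\dots,z_m)$, with $z_i=(x_i,y_i)$, is drawn i.i.d. from $P$. The unlabeled points $x_{m+1},\dots,x_{m+u}$ are independent of $S$.
- (ii) $\sigma=(\sigma_1,\dots,\sigma_m)^T$ is a vector of independent uniform signs, independent of the data.
- (iii) $\mathcal K$ and $\mathcal K'$ are nonempty classes of positive semidefinite kernels on $\mathcal X$. The number $\kappa=\sup_{K\in\mathcal K,\,x\in\mathcal X}\sqrt{K(x,x)}$ and its analogue $\kappa'$ for $\mathcal K'$ are finite. The pair $(K_1,K_2)$ always ranges over $\mathcal K\times\mathcal K'$.
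- (iv) $\mathcal H_K$ is the reproducing kernel Hilbert space (RKHS) of $K$, so that $f(x)=\langle f,K(x,\cdot)\rangle$ for $f\in\mathcal H_K$.
- (v) The regularization parameters are $\gamma_1,\gamma_2,\lambda>0$. We put
$$k=\frac{\kappa^2}{\gamma_1}+\frac{\kappa'^2}{\gamma_2},\qquad r=\frac{\kappa+\kappa'}{\sqrt{\min\{\gamma_1,\gamma_2\}}}.$$
- (vi) For $t,t'\in[-r,r]$ and $y\in\mathcal Y$, the loss satisfies
$$0\le L(t,y)\le M,\qquad |L(t,y)-L(t',y)|\le\rho\,|t-t'|.$$
The least such $M$ and $\rho$ are called $L_{\sup}$ and $L_{\sup}^{\rm loc}$ in [4]. For $z=(x,y)$, we write $L(h,z)=L(h(x),y)$ and
$$G_S(h)=E_P L(h,z)-\frac1m\sum_{i=1}^m L(h,z_i).$$
- (vii) As in [4], the functions and suprema that are integrated are taken to be measurable.

**Definition 1 (Empirical Rademacher Chaos Complexity)** [1, 4]. In the convention of [4],
$$\mathcal U_m(\mathcal K)=E_\sigma\sup_{K\in\mathcal K}\frac1m\sum_{1\le i<j\le m}\sigma_i\sigma_jK(x_i,x_j).\tag{1}$$

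**Definition 2 (Coregularized Class)** [2, 4]. For $f\in\mathcal H_{K_1}$ and $g\in\mathcal H_{K_2}$, let $d\in\mathbb R^u$ have entries $d_j=f(x_{m+j})-g(x_{m+j})$. The pair $(f,g)$ is *admissible* for $(K_1,K_2)$ if
$$\gamma_1\|f\|_{\mathcal H_{K_1}}^2+\gamma_2\|g\|_{\mathcal H_{K_2}}^2+\lambda\|d\|^2\le1.\tag{2}$$
The class $\widehat{\mathcal H}$ consists of all $h=(f+g)/2$ with $(f,g)$ admissible for some $(K_1,K_2)$.

This class does not depend on $S$. Since $|f(x)|\le\kappa\|f\|$ and $|g(x)|\le\kappa'\|g\|$, its members take values in $[-r,r]$.

**Definition 3 (Kernel Matrices).** Let $K^a_{MM}$, $K^a_{MU}$, and $K^a_{UU}$ be the labeled–labeled, labeled–unlabeled, and unlabeled–unlabeled blocks of the Gram matrix of $K_a$, for $a=1,2$. Set
$$A=\frac{K^1_{MM}}{\gamma_1}+\frac{K^2_{MM}}{\gamma_2},\qquad B=\frac{K^1_{MU}}{\gamma_1}-\frac{K^2_{MU}}{\gamma_2},\qquad D=\frac{K^1_{UU}}{\gamma_1}+\frac{K^2_{UU}}{\gamma_2},$$
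$$C=B(\lambda^{-1}I+D)^{-1}B^T.\tag{3}$$
The inverse exists, and $C\succeq0$, because $D\succeq0$. If $u=0$, then $C=0$.

**Remark 1.** In [4], the matrix $C$ is written $(BO\Delta O^T)^2$, where $O\Delta O^T$ is a spectral decomposition of $(\lambda^{-1}I+D)^{-1/2}$. The square denotes the product of a matrix with its transpose; see [4, Equation (51)].

We quote one standard result.

**Lemma 1 (McDiarmid's Inequality)** [5]. *Let $F$ be a measurable real function of $m$ independent random variables. Suppose that changing any one argument changes $F$ by at most $b$. Then, for $\delta\in(0,1)$, with probability at least $1-\delta$,*
$$F\le EF+b\sqrt{m\ln(1/\delta)/2}.$$

## 3. Related Work

The central task is to bound $\sum_i\sigma_i(f+g)(x_i)$ under the constraint (2), which couples the two views. Farquhar et al. [6] studied a related problem for a two-view support vector machine.

In [2], Rosenberg and Bartlett project $f$ and $g$ onto the spans of the data and pass to a quadratic program in $2(m+u)$ coefficients. Its matrix may be singular, so they restrict it to the ranges of the Gram matrices. They then evaluate the supremum and expand the resulting inverse to reach $A-C$.

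In [3], Sindhwani and Rosenberg equip $\mathcal H_{K_1}+\mathcal H_{K_2}$ with the norm obtained by minimizing the left-hand side of (2) over all decompositions $f+g$. They prove that this is an RKHS and identify its kernel, whose labeled Gram matrix is $A-C$. This is the simplest earlier route known to us. The complexity bound follows quickly from their theorem, but the theorem itself requires the Hilbert space construction and the verification of the kernel. It was extended to more views in [7].

In [4], Wu and Hu carry out the calculation of [2] for each pair of kernels. Following [1], they then split $\sigma^TA\sigma$ into its diagonal part and a chaos.

**Remark 2.** Our proof uses the following earlier ideas.

1. The matrix $A-C$ comes from [2], and the passage to chaos complexity comes from [1].
2. The free vector in Lemma 2 below is an instance of weak Lagrange duality.
3. Symmetrization is classical. Identity (10) below is the key step in the usual proof of the contraction principle; see [8] and [9, Lemma 26.9].
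4. Applying concentration directly to a deviation minus its data-dependent penalty is a device from model selection; see [10].

The contribution of this paper is the direct proof of Lemma 2, the short complete argument built on it, and the correction of the statement.

## 4. Generalization Bounds

For $c\ge0$, define
$$V(c)=\frac2{\gamma_1}\mathcal U_m(\mathcal K)+\frac2{\gamma_2}\mathcal U_m(\mathcal K')+\frac{\kappa^2}{\gamma_1}+\frac{\kappa'^2}{\gamma_2}-c\,E_\sigma\inf_{K_1,K_2}\sigma^TC\sigma.\tag{4}$$
Theorem 1 of [4] assumes in addition that $L(0,y)\le1$. It asserts that, with probability at least $1-\delta$, every $h\in\widehat{\mathcal H}$ satisfies
$$G_S(h)\le\rho\sqrt{\frac{V(c)}m}+3M\sqrt{\frac{\ln(2/\delta)}{2m}}.\tag{5}$$
The printed coefficient is $c=1/\sqrt m$. However, the last line of [4, Equation (53)], from which the theorem is deduced, equals $\sqrt{mV(1/m)}$. The coefficient derived there is therefore $c=1/m$.

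**Theorem 1.** *In the setting of Section 2, we have $V(1/m)\ge0$. For any $\delta\in(0,1)$, with probability at least $1-\delta$, every $h\in\widehat{\mathcal H}$ satisfies*
$$G_S(h)\le\rho\sqrt{\frac{V(1/m)}m}+2M\sqrt{\frac{\ln(1/\delta)}{2m}}.\tag{6}$$
*In particular, (5) holds with $c=1/m$.*

The two corollaries of [4] follow, with the same correction in the first.

**Corollary 1.** *Theorem 1 remains true if $C$ in (4) is replaced by $BB^T/(\lambda^{-1}+uk)$.*

**Corollary 2.** *If $\mathcal K=\mathcal K'$ and $\gamma_1=\gamma_2$, then Theorem 1 remains true with $V(1/m)$ replaced by $(4\,\mathcal U_m(\mathcal K)+2\kappa^2)/\gamma_1$.*

The next result shows that the correction is necessary. It is not used in the proof of Theorem 1.

**Proposition 1.** *Let $m\ge12$, $u\ge1$, $c>1/m$, and $\delta=1/2$. There is an instance satisfying all the hypotheses of [4, Theorem 1] in which, with probability at least $3/4$, $V(c)$ is positive and (5) fails for some $h\in\widehat{\mathcal H}$.*

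## 5. Proofs

We need two lemmas. The first accounts for the whole effect of coregularization.

**Lemma 2.** *For every $(K_1,K_2)$, every admissible $(f,g)$, and every $\sigma$,*
$$\Big(\sum_{i=1}^m\sigma_i(f+g)(x_i)\Big)^2\le\sigma^T(A-C)\sigma.\tag{7}$$

*Proof.* For any $w\in\mathbb R^u$, put
$$p=\sum_{i=1}^m\sigma_iK_1(x_i,\cdot)-\sum_{j=1}^uw_jK_1(x_{m+j},\cdot),\qquad q=\sum_{i=1}^m\sigma_iK_2(x_i,\cdot)+\sum_{j=1}^uw_jK_2(x_{m+j},\cdot).$$
By the reproducing property,
$$\sum_{i=1}^m\sigma_i(f+g)(x_i)=\langle f,p\rangle+\langle g,q\rangle+d^Tw,\tag{8}$$
since the terms containing $w$ cancel. By the Cauchy–Schwarz inequality and (2), the square of (8) is at most
$$\frac{\|p\|^2}{\gamma_1}+\frac{\|q\|^2}{\gamma_2}+\frac{\|w\|^2}{\lambda}=\sigma^TA\sigma-2\sigma^TBw+w^T(\lambda^{-1}I+D)w.\tag{9}$$
Take $w=(\lambda^{-1}I+D)^{-1}B^T\sigma$. $\square$

**Lemma 3.** *Let $a$ and $\varphi$ be bounded real functions on a nonempty set, and let $s$ be a uniform sign. Then*
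$$E_s\sup_h\{a(h)+s\varphi(h)\}=\frac12\sup_{h,h'}\{a(h)+a(h')+|\varphi(h)-\varphi(h')|\}.\tag{10}$$

*Proof.* Writing out the two values of $s$ gives the right-hand side without the absolute value. Inserting the absolute value does not change the supremum, because $h$ and $h'$ can be exchanged. $\square$

*Proof of Theorem 1.* Condition on the unlabeled points. This fixes $\widehat{\mathcal H}$ and leaves the law of $S$ unchanged. With $h$ ranging over $\widehat{\mathcal H}$, put
$$\Phi=m\sup_hG_S(h),\qquad R=E_\sigma\sup_h\sum_{i=1}^m\sigma_iL(h,z_i).$$
Let $(z_i')$ be an independent copy of $S$. Jensen's inequality and the exchangeability of each pair $z_i,z_i'$ give
$$E\Phi\le E\sup_h\sum_i\big(L(h,z_i')-L(h,z_i)\big)=E\sup_h\sum_i\sigma_i\big(L(h,z_i')-L(h,z_i)\big)\le2ER.$$

Fix $i$ and all signs except $\sigma_i$. Apply (10) with $a(h)=\sum_{j\ne i}\sigma_jL(h,z_j)$ and $\varphi(h)=L(h,z_i)\in[0,M]$. Its value lies in $[\sup a,\ \sup a+M/2]$, an interval that does not depend on $z_i$. Averaging over the other signs shows that changing $z_i$ changes $R$ by at most $M/2$. It changes $\Phi$ by at most $M$. Lemma 1, applied to $\Phi-2R$ with $b=2M$, shows that with probability at least $1-\delta$,
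$$\Phi\le2R+2M\sqrt{m\ln(1/\delta)/2}.\tag{11}$$

It remains to bound $R$. By the Lipschitz condition, the right-hand side of (10) cannot decrease when $\varphi(h)=L(h,z_i)$ is replaced by $\rho h(x_i)$, whatever $a$ is. We make this replacement for $i=1,\dots,m$ in turn, and then use Lemma 2 and Jensen's inequality:
$$2R\le\rho\,E_\sigma\sup_h\sum_i\sigma_i\,2h(x_i)\le\rho\Big(E_\sigma\sup_{K_1,K_2}\sigma^T(A-C)\sigma\Big)^{1/2}.\tag{12}$$
For every kernel, $\sigma^TK_{MM}\sigma=\sum_iK(x_i,x_i)+2\sum_{i<j}\sigma_i\sigma_jK(x_i,x_j)$. Hence (7), (1), and (4) give
$$0\le E_\sigma\sup_{K_1,K_2}\sigma^T(A-C)\sigma\le E_\sigma\sup_{K_1,K_2}\sigma^TA\sigma-E_\sigma\inf_{K_1,K_2}\sigma^TC\sigma\le mV(1/m).\tag{13}$$
Combining (11)–(13) and dividing by $m$ yields (6). The probability estimate holds for every value of the unlabeled points, so it also holds unconditionally. $\square$

*Proof of Corollary 1.* Since $D\succeq0$ and $\operatorname{tr}D\le uk$, we have $D\preceq ukI$. Thus $C\succeq BB^T/(\lambda^{-1}+uk)$, and the replacement cannot decrease (4). $\square$

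*Proof of Corollary 2.* Since $C\succeq0$, the subtracted term in (4) may be dropped. $\square$

*Proof of Proposition 1.* Let $x$ be uniform on a set $\mathcal X$ of $n=2(m+u)^2$ points. Let $\mathcal Y=\mathbb R$, with all labels equal to $0$, and let $\gamma_1=\gamma_2=1$. Since $cm>1$, we can fix $\varepsilon\in(0,1)$ with $1+\varepsilon<cmu/(\varepsilon+u)$. Each class consists of one kernel:
$$K_1(x,x')=1,\qquad K_2(x,x')=\varepsilon\,\mathbf 1\{x=x'\}.$$
Both chaos complexities are then zero. Put $\eta=\frac12\sqrt{\varepsilon/m}$ and $L(t,y)=\max\{0,1-|t|/\eta\}$. For this loss, $L(0,y)=M=1$ and $\rho=1/\eta$.

The $m+u$ inputs are distinct with probability at least $1-(m+u)^2/(2n)=3/4$. On this event, $B=\mathbf 1_m\mathbf 1_u^T$ and $D=\mathbf 1_u\mathbf 1_u^T+\varepsilon I$, where $\mathbf 1_m$ and $\mathbf 1_u$ are vectors of ones. Therefore
$$C=\frac{u\,\mathbf 1_m\mathbf 1_m^T}{\lambda^{-1}+\varepsilon+u},\qquad V(c)=1+\varepsilon-\frac{cmu}{\lambda^{-1}+\varepsilon+u}.$$
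The last expression does not depend on the sample. As $\lambda$ runs through $(0,\infty)$, it decreases continuously from $1+\varepsilon$ to a negative limit. Fix $\lambda$ so that it equals $10^{-4}\varepsilon$. The right-hand side of (5) is then
$$0.02+3\sqrt{(\ln2)/m}<3/4.$$

Let $f=0$, and let $g$ equal $2\eta$ on the labeled inputs and $0$ elsewhere. Then $\|g\|_{\mathcal H_{K_2}}^2=\varepsilon^{-1}\sum_xg(x)^2=1$ and $d=0$, so $h=g/2\in\widehat{\mathcal H}$. Its loss is $0$ on the labeled inputs and $1$ elsewhere. Hence $G_S(h)=1-m/n\ge3/4$, and (5) fails. $\square$

## 6. Discussion

We compare the proof with the earlier ones and record two special cases.

**(1) The complexity estimate.** Equations (8) and (9) replace Lemmas 1 and 4 and Equations (38)–(52) of [4]. They require no projection onto the data, representer theorem, diagonalization, treatment of singular matrices, or matrix inversion identity. Compared with [3], they require no norm on the sum space, no proof of completeness, and no verification of a new kernel.

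Nothing is lost in this step. For the chosen $w$, the pair $(p/\gamma_1,q/\gamma_2)$ has disagreement vector $B^T\sigma-Dw=w/\lambda$. This is the equality case of the Cauchy–Schwarz inequality, so an admissible multiple of the pair attains equality in (7). The sum $p/\gamma_1+q/\gamma_2$ equals $\sum_i\sigma_i\widetilde K(x_i,\cdot)$, where $\widetilde K$ is the kernel of [3]. The same function thus underlies both arguments, but the proof of Theorem 1 needs neither its optimality nor its reproducing property.

**(2) The probabilistic estimate.** The proof in [4] uses McDiarmid's inequality twice, takes a union bound, and cites the contraction principle. Here, identity (10) supplies both contraction and the bounded differences of $R$, and McDiarmid's inequality is used once. This is why $3\sqrt{\ln(2/\delta)}$ becomes $2\sqrt{\ln(1/\delta)}$.

**(3) Supervised multiple kernel learning.** If $u=0$, then $C=0$, and Theorem 1 is a chaos complexity bound of the kind proved in [1].

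**(4) Coregularization with fixed kernels.** If each class has one kernel, Lemma 2 and Jensen's inequality give
$$E_\sigma\sup_{h\in\widehat{\mathcal H}}\frac2m\sum_{i=1}^m\sigma_ih(x_i)\le\frac{\sqrt{\operatorname{tr}A-\operatorname{tr}C}}m,$$
which is the upper bound of [2].

## 7. Conclusion

The gain from unlabeled data in coregularized multiple kernel learning follows from one Cauchy–Schwarz inequality with a free vector. Together with symmetrization, an identity for a single random sign, and one use of McDiarmid's inequality, this proves the bound of Wu and Hu for arbitrary bounded kernel classes, with a smaller confidence term. The subtracted term has coefficient $1/m$, and for $m\ge12$ no larger coefficient is valid in general.
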